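\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CONGEST}{\textsc{Congest}}
\newcommand{\none}{\textsf{none}}
\newcommand{\many}{\textsf{many}}
\newcommand{\Shrink}{\textsc{Shrink-Colors}}
\newcommand{\SmallMIS}{\textsc{Small-MIS}}
\newcommand{\BeepMIS}{\textsc{Beep-MIS}}

\title{Distributed MIS in Radio Networks: $\Theta(\log\log n)$ Awake Complexity
with Two-Sided Collision Detection, $\Omega(\log n)$ Without}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dufoulon, Moses Jr., and Pandurangan [PODC 2023] showed that a maximal
independent set (MIS) can be computed with every node awake for only
$O(\log\log n)$ rounds. Their algorithm sends $O(\log n)$-bit messages over
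collision-free links, and they asked whether a sublogarithmic bound is possible
in radio networks. Banasik et al.\ (2025) proved an $\Omega(\log n)$ lower bound
when transmitters receive no feedback. This leaves the two standard radio models
in which transmitters detect collisions.

We answer the question for both. If listeners cannot tell a collision from
silence, we prove that MIS needs $\Omega(\log n)$ awake rounds, even with
full-duplex transmitters, unbounded messages, unbounded time and constant error
probability. This is exponentially larger than the bound implied by earlier work.
If transmitters and listeners both detect collisions, we show that
$O(\log\log n)$ awake rounds suffice with high probability, using only beeps and
$n^{O(1/\log\log n)}$ rounds. The algorithm uses fixed hash functions whose
existence we prove non-constructively.

We also determine the trade-off with time. Given $T\ge\log^C n$ rounds, for an
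absolute constant $C$, the awake complexity with two-sided collision detection is
$\Theta(\log\log n+\log n/\log T)$. On collision-free links with $b$-bit
messages, where $1\le b\le\log^{1-\varepsilon}n$ for a constant
$\varepsilon>0$, it is $\Theta(\log\log n+\log n/(b+\log T))$.
\end{abstract}

\section{Introduction}

\subsection{Maximal Independent Set Problem}

In the \emph{maximal independent set} (MIS) problem, the $n$ nodes of a network
select a set $M$ that contains no edge and contains a neighbor of every node
outside it. The randomized algorithms of Luby~\cite{Luby} and of Alon, Babai, and
Itai~\cite{ABI} find such a set in $O(\log n)$ rounds. Little can be saved in
general graphs. Kuhn, Moscibroda, and Wattenhofer~\cite{KMW} proved a lower bound
of $\Omega(\sqrt{\log n/\log\log n})$ rounds, which Khoury and Schild~\cite{KS}
recently raised to $\Omega(\log n/\log\log n)$.

\subsection{Awake Complexity}

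A battery-powered node pays mainly for the rounds in which its radio is on. The
largest number of such rounds at any node is the \emph{awake complexity}, or
energy complexity, of an algorithm. It can be far below the number of rounds:
Dufoulon, Moses Jr., and Pandurangan~\cite{DMP} compute an MIS with
$O(\log\log n)$ awake complexity in polylogarithmically many rounds.

In their model an awake node receives $O(\log n)$ bits from each awake neighbor
at once. The wireless devices that motivate the measure cannot do this, because
simultaneous transmissions collide. Accordingly, \cite[Section~2]{DMP} asks
whether sublogarithmic awake complexity is achievable in radio networks, and
points out that these come in several variants depending on how collisions are
treated.

\subsection{Model and Complexity Measures}

\noindent\textbf{Distributed Computing Model.}
The network is an undirected graph $G$ on $n$ nodes. Rounds are synchronous, all
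nodes start together, and they know $n$ and the round number. Each node has
private random bits, and local computation is free. Nodes are anonymous unless we
say otherwise. A node decides for itself when to wake up next, and it neither
sends nor receives while asleep. The \emph{round complexity} counts all rounds.
``With high probability'' (w.h.p.) means with probability at least $1-1/n$.

\medskip\noindent\textbf{Radio Models.}
Nodes initially know nothing about their neighbors. An awake node either
\emph{listens} or \emph{transmits} one message. The \emph{outcome} at an awake
node is \none{} if no neighbor transmits, \many{} if at least two do, and $u$ if
$u$ is the only transmitting neighbor. In the last case a listener receives the
message of $u$. There are two kinds of collision detection (CD).
\begin{itemize}
\item With \emph{receiver-side CD}, a listener can distinguish \none{} from
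\many. Without it, both sound like silence.
\item With \emph{sender-side CD}, a transmitter learns whether its outcome is
\none. Without it, a transmitter learns nothing.
\end{itemize}
Following Chang et al.~\cite{CKPWZ}, the four combinations are called No-CD,
Receiver-CD, Sender-CD and Strong-CD (both kinds). Our lower bounds also allow
\emph{full-duplex} transmitters, which distinguish \none{} from \many{} and
receive the message of a unique transmitting neighbor. Our algorithm needs only
the \emph{beeping model with sender-side CD}~\cite{Afek}, a weakening of
Strong-CD in which an awake node learns just whether some neighbor transmits.

\medskip\noindent\textbf{Wired Model.}
In sleeping $\CONGEST(b)$, an awake node may send a message of at most $b$ bits
through each of its numbered ports. It receives all messages sent to it in that
round. The model of~\cite{DMP} is the case $b=\Theta(\log n)$.

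\subsection{Our Contributions}

We study the following question.
\begin{center}
\fbox{\begin{minipage}{0.75\textwidth}\centering
\emph{How weak can the communication channel be if MIS is to have
$O(\log\log n)$, or even $o(\log n)$, awake complexity?}
\end{minipage}}
\end{center}
We prove three results. Below, $C$ is an absolute constant.
\begin{enumerate}
\item \textbf{Without receiver-side CD, MIS needs $\Omega(\log n)$ awake rounds}
(Theorem~\ref{thm:main}). This holds for any constant success probability, and
even with full-duplex transmitters, unbounded messages, unbounded time, shared
randomness and identifiers $1,\dots,n$. For error probability $n^{-5}$ it holds
on graphs of diameter two.

\item \textbf{With both kinds of CD, beeps suffice} (Theorem~\ref{thm:upper}).
For every $T\ge\log^C n$, MIS can be solved w.h.p.\ in $T$ rounds with awake
complexity $O(\log\log n+\log n/\log T)$ in the beeping model with sender-side
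CD. In sleeping $\CONGEST(b)$ the bound becomes
$O(\log\log n+\log n/(b+\log T))$. The algorithm uses non-explicit hash
functions.

\item \textbf{These upper bounds are tight} (Theorem~\ref{thm:match}): in
Strong-CD for any message size, and in sleeping $\CONGEST(b)$ for
$b\le\log^{1-\varepsilon}n$ with constant $\varepsilon>0$.
\end{enumerate}

Together with~\cite{Banasik}, this answers the question of~\cite{DMP} in all four
models: sublogarithmic awake complexity is possible in Strong-CD and in none of
the other three (Table~\ref{tab}). It also shows how far the bandwidth
of~\cite{DMP} can be reduced. Awake complexity $O(\log\log n)$ in
polylogarithmically many rounds is achievable in sleeping $\CONGEST(b)$ if and
only if $b=\Omega(\log n/\log\log n)$. We do not settle whether $O(\log\log n)$
is optimal for $b=\Theta(\log n)$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
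Model & Earlier lower bound & Earlier upper bound & This paper\\
\midrule
No-CD & $\Omega(\log n)$ \cite{Banasik} & $O(\log^2 n\log\log n)$ \cite{Banasik} & \\
Receiver-CD & $\Omega(\log n)$ \cite{Banasik} & $O(\log n)$ \cite{Banasik} & \\
Sender-CD & $\Omega(\log\log n)$ via \cite{CKPWZ} & $O(\log^2 n\log\log n)$ \cite{Banasik} & $\Omega(\log n)$\\
Strong-CD & $\Omega(\log\log n)$ via \cite{CKPWZ} & $O(\log n)$ \cite{JSX,Banasik} & $O(\log\log n)$\\
\bottomrule
\end{tabular}
\caption{Awake complexity of solving MIS w.h.p.\ in radio networks, with no
restriction on the number of rounds.}
\label{tab}
\end{table}

\section{Related Work and Comparison}

\noindent\textbf{Prior Work in the Sleeping Model for MIS.}
Chatterjee, Gmyr, and Pandurangan~\cite{CGP} introduced the wired sleeping model
and obtained $O(1)$ node-averaged and $O(\log n)$ worst-case awake complexity.
After~\cite{DMP}, Ghaffari and Portmann~\cite{GP} achieved $O(\log\log n)$ awake
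complexity in $O(\log^2 n)$ rounds. Both $O(\log\log n)$ algorithms finish small
components by building spanning trees, for which they exchange identifiers. We
reuse the virtual binary tree of~\cite{BM,DMP}, the division into shattered
batches of~\cite{DMP}, and the degree-halving sampling schedule used
in~\cite{GP}. The new part of our algorithm is the treatment of small components
without messages.

\medskip\noindent\textbf{MIS in Radio and Beeping Networks.}
Banasik, Dani, Dufoulon, Gupta, Hayes, and Pandurangan~\cite{Banasik} is the
closest work to ours. Their $\Omega(\log n)$ bound is proved on disjoint edges
and isolated nodes, and it uses that two neighbors who transmit together learn
nothing. With sender-side CD that instance needs only $O(\log\log n)$ awake
rounds, as does every disjoint union of cliques, by the algorithm
of~\cite{CKPWZ} run on random identifiers. Theorem~\ref{thm:main} therefore needs
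a different source of hardness. For beeps with sender-side CD, Afek et
al.~\cite{Afek} gave an $O(\log^2 n)$-round algorithm and Jeavons, Scott, and
Xu~\cite{JSX} an $O(\log n)$-round one. We know of no earlier $o(\log n)$ awake
bound for general graphs in any radio model.

\medskip\noindent\textbf{Other Works on Energy Complexity.}
Chang, Kopelowitz, Pettie, Wang, and Zhan~\cite{CKPWZ}, improving on Jurdzi\'nski,
Kuty{\l}owski, and Zatopia\'nski~\cite{JKZ}, showed that deterministic leader
election in a clique with identifiers in $\{1,\dots,N\}$ has energy complexity
$\Theta(\log\log N)$ in Sender-CD and Strong-CD. Their lower bound holds for two
nodes. Using $\Theta(\sqrt n)$ random strings as identifiers turns it into the
$\Omega(\log\log n)$ entries of Table~\ref{tab}. Chang, Duan, and
Jiang~\cite{CDJ} study time--energy trade-offs for the same problem.
Theorem~\ref{thm:match} belongs to this family of symmetry arguments. We prove it
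directly in order to cover full-duplex radios and wired links, where two nodes
that send together do hear each other.

\section{High-level Overview and Techniques}

\noindent\textbf{The Lower Bound.}
Sender-side CD makes symmetry breaking cheap. What remains expensive is for a
node to make sure that it has a neighbor in the output set $M$. We run the
algorithm on a sparse random graph and find a node $v\notin M$ whose edges to $M$
can all be deleted without any node noticing. The algorithm fails on the
resulting graph, and such graphs carry an inverse polynomial share of the
probability.

It does not suffice to say that each listening attempt fails with constant
probability. A node that knows one neighbor can emulate receiver-side CD by
having that neighbor transmit along with the set to be tested~\cite{KP}. We
therefore grant it collision detection on a random set $R$ of its neighbors, and
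show that it still cannot \emph{isolate} a member of $R$. Write $R$ as the union
of two independent random sets. With probability at least $2^{-q}$ the two give
the same answers to $q$ adaptive emptiness queries, and then, typically, every
query meets $R$ in zero or at least two elements. The set $M$ is chosen by the
algorithm, so we need this for all small sets simultaneously. A direct product
bound makes the exceptional probability small enough for a union bound over $M$,
over the nodes that help $M$, and over everything these nodes hear.

\medskip\noindent\textbf{Procedure \Shrink.}
A node can test whether a neighbor holds the same string by beeping in the round
that the string names. We use such tests to shorten the colors of a proper
coloring. A constant number of hash functions, each halving the length, suffice
to give a unique hash value to half of any small set of colors. (Expanders are
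used in a similar way for shared-memory renaming by Chlebus and
Kowalski~\cite{ChK}.) After $O(1)$ tests, a node has either halved the length of
its color or halved the number of colors it competes with. The two logarithmic
costs therefore add rather than multiply.

\medskip\noindent\textbf{Algorithm \BeepMIS.}
As in~\cite{DMP}, the nodes are processed in $O(\log^2 n)$ random batches whose
undominated nodes form components of size $O(\log n)$. In each batch we pick a
random proper coloring, shrink it to polylogarithmically many colors, and go
through the colors greedily.

\section{Preliminaries: Notation and Randomized Techniques}

\subsection{Notation}

We write $[s]=\{1,\dots,s\}$, $\log$ for the binary logarithm, $N(v)$ for the set
of neighbors of $v$ (excluding $v$), and $G[U]$ for an induced subgraph. A
\emph{$p$-random} subset contains each element independently with probability
$p$. The graph $G(s,p)$ has node set $[s]$ and a $p$-random edge set. Throughout,
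$n$ and $s$ are sufficiently large.

\subsection{Isolating an Element of a Random Set}

Let $R$ be a hidden subset of a finite set $J$. A \emph{probe} of $R$ names a set
$Q\subseteq J$. The answer is \none{} if $R\cap Q=\emptyset$, \many{} if
$|R\cap Q|\ge2$, and the unique element of $R\cap Q$ otherwise. In the last case
we say that $R$ has been \emph{isolated}.

\begin{lemma}\label{lem:one}
If $R$ is $p$-random, every deterministic adaptive strategy with at most $q$
probes fails to isolate $R$ with probability at least $2^{-q}-qp$.
\end{lemma}

\begin{proof}
Up to the first isolation, the strategy is a binary tree of depth at most $q$
with branches \none{} and \many. Route an arbitrary set $S\subseteq J$ through
this tree: at probe $Q$, take the branch \none{} if $S\cap Q=\emptyset$ and the
branch \many{} otherwise.

Generate $R$ as $S\cup S'$, where $S$ and $S'$ are independent $p'$-random sets
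and $(1-p')^2=1-p$. Then $p'\le p$. There are at most $2^q$ leaves, so by
Cauchy--Schwarz $S$ and $S'$ reach the same leaf with probability at least
$2^{-q}$. For every probe $Q$ on the path of $S$ that meets $S$, choose an
element of $S\cap Q$. This gives a set $W$ of at most $q$ elements that depends
only on $S$. Hence $\Pr[S'\cap W\ne\emptyset]\le qp$.

Suppose the two leaves agree and $S'\cap W=\emptyset$. At a \none{} branch of the
common path, the probe misses $R$. At a \many{} branch, it contains an element of
$W$ and a different element of $S'$. So the strategy follows this path on $R$ and
never isolates it.
\end{proof}

The next lemma is a direct product statement of a standard kind
(cf.~\cite{Shaltiel,Drucker}).

\begin{lemma}\label{lem:product}
Let $R_1,\dots,R_r$ be independent $p$-random subsets of $J$, and let
$\gamma=2^{-q}-qp$. A deterministic strategy probes each set at most $q$ times,
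in any order, choosing each probe from all earlier answers. If $Z$ is the number
of sets that are never isolated, then $\Pr[Z\le y]\le 2^{y}e^{-\gamma r/2}$ for
every $y$.
\end{lemma}

\begin{proof}
For a history $h$ of probes and answers of one set, let $f(h)$ be the minimum,
over all continuations within the budget $q$, of the probability that the set is
never isolated given $h$. Thus $f(h)=0$ after an isolation, and
$f(h)\ge\gamma$ for the empty history by Lemma~\ref{lem:one}. If a further probe
extends $h$ to $h'$, then $f(h)\le\E[f(h')\mid h]$ by minimality.

Given all answers so far, the sets are independent and $R_i$ is conditioned only
on its own history $h_i$. Each probe changes one history, so
$\Phi=\prod_i(1-f(h_i)/2)$ is a supermartingale. At the end, $f(h_i)$ is at most
the indicator that $R_i$ was never isolated, which gives $2^{-Z}\le\Phi$. Hence
$\E[2^{-Z}]\le(1-\gamma/2)^r\le e^{-\gamma r/2}$, and Markov's inequality
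finishes the proof.
\end{proof}

\subsection{Two Properties of Random Graphs}

\begin{lemma}\label{lem:random}
Let $p=s^{-1/4}$ and $a=\lceil 3\ln s/p\rceil$. With probability $1-o(1)$, in
$G(s,p)$:
\begin{enumerate}
\item[(i)] every independent set has fewer than $a$ nodes;
\item[(ii)] for every set $B$ of $a$ nodes, fewer than $a$ nodes outside $B$ have
at most one neighbor in $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) fails with probability at most $(se^{-p(a-1)/2})^a=o(1)$. A fixed
node outside $B$ has at most one neighbor in $B$ with probability at most
$(1+ap)e^{-p(a-1)}\le s^{-5/2}$, independently for different nodes. So (ii) fails
with probability at most $s^{2a}s^{-5a/2}=o(1)$.
\end{proof}

\subsection{Sampling and Shattering}

Part (a) below is the shattering lemma of~\cite{DMP}. Part (b) is the usual
Luby-type estimate, as in~\cite{GP}.

\begin{lemma}\label{lem:sample}
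Let $\Delta,z$ be positive integers, $F$ a graph of maximum degree at most
$\Delta$, $U$ a $\frac1{2\Delta}$-random set of its nodes, and $v$ a node.
\begin{enumerate}
\item[(a)] With probability at most $e^{-z/6}$, $v$ lies in a component of $F[U]$
with more than $z$ nodes.
\item[(b)] If $v$ has degree above $\Delta/2$, then with probability at least
$1/16$ some neighbor of $v$ belongs to $U$ and has no neighbor in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Explore the component from $v$, revealing membership in $U$ as nodes are
reached. If it has more than $z$ nodes, then at least $z$ of the first $z\Delta$
nodes revealed after $v$ are in $U$. A binomial variable of mean $z/2$ reaches
$z$ with probability at most $e^{-z/6}$, by the Chernoff bound.

(b) For $u\in N(v)$, the event $U\cap(N(u)\cup N(v))=\{u\}$ has probability at
least $\frac1{2\Delta}(1-\frac1{2\Delta})^{2\Delta}\ge\frac1{8\Delta}$. These
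events are disjoint, and there are more than $\Delta/2$ of them.
\end{proof}

\section{Auxiliary Procedures}\label{sec:aux}

This section is needed only for the upper bound. Here $b=0$ stands for the
beeping model with sender-side CD, and $b\ge1$ for sleeping $\CONGEST(b)$, where
a beep is simulated by sending one bit to all neighbors.

\subsection{The Virtual Binary Tree with Beeps}

Suppose each participating node holds an index in $[K]$. Time is divided into $K$
phases of fixed length, each beginning with an \emph{announcement round}. A node
of index $i$ may join a set $M$ only in phase $i$, after the announcement round.

\begin{lemma}[\cite{BM,DMP}]\label{lem:tree}
With each node awake in at most $\lceil\log K\rceil$ announcement rounds, every
node of index $i$ can learn by the end of the $i$-th announcement round whether
it has a neighbor in $M$ of smaller index.
\end{lemma}

\begin{proof}
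Split $[2^{\lceil\log K\rceil}]$ recursively into halves. For each resulting
interval of length at least two that contains $i$, put the first element of its
upper half into $S_i$. In announcement round $j\in S_i\cap[K]$, a node of index
$i$ listens if $j\le i$, and beeps if $j>i$ and it is in $M$. Any beep it hears
while listening comes from a member of $M$ of smaller index. Conversely, for
$i'<i$, the smallest interval containing both indices gives some
$j\in S_{i'}\cap S_i$ with $i'<j\le i$.
\end{proof}

\subsection{Color Reduction by Equality Tests}

Fix an integer $\lambda\ge1$ and let $w=\lambda+b$. In an \emph{equality test},
the participants hold strings of a common length at most $w$, padded to $w$ bits.
The test takes $2^\lambda$ rounds. A participant wakes only in the round named by
the first $\lambda$ bits of its string, and sends the other $b$ bits to all
neighbors (or beeps, if $b=0$). It thereby learns whether a participating
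neighbor holds the same string.

\begin{lemma}\label{lem:hash}
Let $z\ge1$ and $\ell\ge4\log(16z)$. There are functions
$h^\ell_1,\dots,h^\ell_{32}\colon\{0,1\}^\ell\to\{0,1\}^{\lceil\ell/2\rceil}$
with the following property. In every $S\subseteq\{0,1\}^\ell$ with $|S|\le z$,
at most $|S|/2$ elements $x$ satisfy
$h^\ell_j(x)\in h^\ell_j(S\setminus\{x\})$ for all $j$.
\end{lemma}

\begin{proof}
Choose the functions independently and uniformly, and fix an ordered set $S$ of
size $m\le z$. If $S$ violates the property, then under each $h^\ell_j$ more than
$m/4$ of its elements repeat the value of an earlier element. For one $j$ this
has probability at most
\[
2^m\bigl(z2^{-\ell/2}\bigr)^{m/4}=\bigl(16z2^{-\ell/2}\bigr)^{m/4}\le2^{-\ell m/16}.
\]
So some set violates the property with probability at most
$\sum_{m\ge1}2^{\ell m}2^{-2\ell m}<1$.
\end{proof}

All nodes use the same functions, say the lexicographically first valid choice.

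\medskip\noindent\textbf{\Shrink.}
The input is a set $U$ such that every component of $G[U]$ has at most $z$ nodes,
together with a proper coloring of $G[U]$ by strings of $2w$ bits. Let
$\ell^*=4\log(16z)$ and $D=\lceil\log(2w)\rceil+\lceil\log z\rceil$. Besides its
color $x$, each node keeps a \emph{label} $\sigma$, an initially empty string
over $\{0,\dots,32\}$. The length $\ell$ of the color will always be determined
by the label.

There are $D$ iterations. In each of them, every possible label of the current
length gets its own time window, in which the nodes with that label act as
follows. If $\ell<\ell^*$, they append $0$ to the label. Otherwise they run $32$
equality tests, the $j$-th one on $h^\ell_j(x)$, and all of them take part in all
the tests. If some test shows a node no equal neighbor, the node takes the first
such $j$, appends $j$ to its label, and replaces $x$ by $h^\ell_j(x)$. If there
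is no such test, it appends $0$ and keeps $x$. The final output is the pair
$(\sigma,x)$.

\begin{lemma}\label{lem:shrink}
\Shrink{} deterministically computes a proper coloring of $G[U]$ from a fixed
palette of size $(2zw)^{O(1)}$. It has $O(\log(2zw))$ awake complexity and takes
$2^\lambda(2zw)^{O(1)}$ rounds.
\end{lemma}

\begin{proof}
Adjacent nodes with equal labels always have different colors. Indeed, if both
append $0$ they keep their colors, and if both append $j\ge1$ then test $j$
showed that their new colors differ.

Next we show that every node $v$ ends with $\ell<\ell^*$. Suppose not, so that
$v$ runs tests in all $D$ iterations. Let $S$ be the set of colors held by nodes
of $v$'s component that have the same label as $v$. Initially $|S|\le z$, and $S$
is never empty. When $v$ appends $j\ge1$, the new set is contained in
$h^\ell_j(S)$, so it is no larger. A node that appends $0$ has, for each $j$, a
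neighbor with the same label, a different color, and the same value of
$h^\ell_j$. So when $v$ appends $0$, Lemma~\ref{lem:hash} shows that $|S|$ drops
by at least half. This happens at most $\log z$ times. Also, $v$ appends fewer
than $\lceil\log(2w)\rceil$ nonzero symbols, since that many would reduce $\ell$
to $1$. The total is less than $D$, a contradiction.

The palette thus has size at most $33^D2^{\ell^*}$. Each node is awake at most
$32D$ times, and the number of rounds is
$\sum_{i<D}33^i\cdot32\cdot2^\lambda\le33^D2^\lambda$.
\end{proof}

\subsection{MIS on Small Components}

\begin{lemma}\label{lem:small}
Fix a constant $c\ge1$. Let $z=O(\log n)$ and $3\log\log n\le w\le2\log n$, and
suppose every component of $G[U]$ has at most $z$ nodes. There is a procedure
\SmallMIS, run by the nodes of $U$, that computes an MIS of $G[U]$ with
probability at least $1-n^{-c-1}$. It has $O(\log\log n+\log n/w)$ awake
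complexity and takes $2^\lambda\log^{O(1)}n$ rounds, where the exponent is
absolute.
\end{lemma}

\begin{proof}
Run $r=\lceil2(c+2)\log n/w\rceil$ equality tests. In each, every uncolored node
takes part with a fresh uniform $w$-bit string. If it has no equal neighbor, it
takes the number of the test and the string as its color. These colors are
proper, and they fit in $2w$ bits because $r\le2^w$. An attempt fails with
probability at most $z2^{-w}\le2^{-w/2}$, so some node stays uncolored with
probability at most $n\cdot n^{-c-2}$.

Apply \Shrink{} to obtain $\log^{O(1)}n$ colors. Then use the colors as indices
in Lemma~\ref{lem:tree}, and let a node join if no neighbor of smaller color has
joined. The coloring is proper, so the result is an MIS. The costs follow from
Lemmas~\ref{lem:tree} and~\ref{lem:shrink}.
\end{proof}

A node that stays uncolored, or whose color is still too long after \Shrink,
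quits without joining. The two complexity bounds then hold in every execution,
even if the assumption on the components is violated.

\section{An $\Omega(\log n)$ Lower Bound Without Receiver-Side CD}

In this section listeners cannot distinguish \none{} from \many, transmitters are
full-duplex, and messages are unbounded. Set
\[
p=s^{-1/4},\qquad a=\lceil3\ln s/p\rceil,\qquad
k=\lfloor\tfrac1{10}\log s\rfloor,\qquad m=2ka^2=O(\sqrt s\log^3s).
\]
Fix a deterministic algorithm $\mathcal A$ on the node set $[s]$. Each node may
have its own program. We assume that on every sequence of feedback, a program
wakes at most $k$ times and produces an output. In a run on a graph $G$, let
$B_t$ be the set of nodes that transmit in round $t$, and let $M(G)$ be the
output set.

For disjoint $X,Y\subseteq[s]$, call a node $v\notin X\cup Y$
\emph{$(X,Y)$-masked} if
\[
|N(v)\cap B_t\cap X|\ne1\quad\text{and}\quad|N(v)\cap B_t\cap Y|\ne1
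\]
in every round $t$ in which $v$ is awake.

\begin{lemma}\label{lem:masked}
With probability $1-o(1)$, the run of $\mathcal A$ on $G\sim G(s,p)$ has more
than $s^{2/3}$ $(X,Y)$-masked nodes for all disjoint $X,Y$ with
$|X\cup Y|\le m$.
\end{lemma}

\begin{proof}
Fix $X$ and $Y$, and let $J=X\cup Y$. A \emph{table} $\tau$ gives each node of
$J$ a list of $k$ entries from $\{\none,\many\}\cup[s]$. The \emph{$\tau$-run} on
$G$ is the following modified run. Nodes outside $J$ get their outcomes from $G$
as usual. A node of $J$ that wakes for the $j$-th time takes its $j$-th entry as
its outcome. An entry $u$ delivers the message that $u$ transmits in that round
of the $\tau$-run, and is read as \none{} if $u$ does not transmit. If $\tau$
lists the true outcomes of the nodes of $J$ on $G$, then by induction on the
rounds the $\tau$-run equals the true run. It therefore suffices to prove the
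claim for all $\tau$-runs.

Fix $\tau$ and condition on the edges of $G$ with no endpoint in $J$. The sets
$R_v=N(v)\cap J$, for $v\notin J$, are independent and $p$-random. We simulate
the $\tau$-run by probing them. At the start of round $t$, the earlier outcomes
determine which nodes are awake, the set $B_t$, and all messages. For each awake
$v\notin J$, probe $R_v$ with $B_t\cap X$ and with $B_t\cap Y$. The two answers
and the known edges determine the outcome at $v$. The outcomes in $J$ are read
from $\tau$.

Each $R_v$ is probed at most $2k$ times, and $v$ is masked exactly when $R_v$ is
never isolated. Apply Lemma~\ref{lem:product} with $r\ge s/2$ and
$\gamma=4^{-k}-2kp\ge s^{-1/5}/2$. The probability that at most $s^{2/3}$ nodes
are masked in the $\tau$-run is at most $\exp(s^{2/3}-s^{4/5}/8)$. The number of
triples $(X,Y,\tau)$ is at most
\[
(s+1)^{2m}(s+2)^{km}=\exp\bigl(O(\sqrt s\log^5s)\bigr),
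\]
so a union bound completes the proof.
\end{proof}

A table records neither round numbers nor message contents. This is why the
argument needs no bound on time or message size.

Call $G$ \emph{typical} if it satisfies the conclusions of
Lemmas~\ref{lem:random} and~\ref{lem:masked}.

\begin{lemma}\label{lem:delete}
Suppose $G$ is typical and $M=M(G)$ is independent. Then there is a node
$v\notin M$ such that deleting all edges between $v$ and $M$ changes no node's
feedback in any round.
\end{lemma}

\begin{proof}
We have $|M|<a$. Call round $t$ \emph{relevant} if $B_t\cap M\ne\emptyset$. There
are at most $ka$ relevant rounds. A relevant round is \emph{thin} if
$|B_t\setminus M|<a$, and \emph{thick} otherwise. Let $H$ be the union of the
sets $B_t\setminus M$ over all thin rounds. Then $|M\cup H|\le a+ka^2\le m$, so
more than $s^{2/3}$ nodes are $(M,H)$-masked.

We exclude two kinds of nodes.
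\begin{itemize}
\item For each $u\in M$ and each round in which $u$ is awake, exclude two
transmitting neighbors of $u$, or all of them if there are fewer than two.
\item For each thick round $t$, choose a set $B\subseteq B_t\setminus M$ of $a$
nodes. Exclude $B$ and all nodes with at most one neighbor in $B$. By
Lemma~\ref{lem:random}(ii), these are at most $2a$ nodes.
\end{itemize}
At most $2ka+2ka^2<s^{2/3}$ nodes are excluded. Let $v$ be a masked node that is
not excluded, and let $G'$ be $G$ without the edges between $v$ and $M$.

Assume that the runs on $G$ and $G'$ agree before round $t$. Then all nodes act
in the same way in round $t$, and only the outcomes at $v$ and at nodes of $M$
can differ. Let $u\in M$ be awake. If $v$ is a transmitting neighbor of $u$ in
$G$, then $u$ has two others, because $v$ was not excluded. So the outcome at $u$
is unchanged.

Now suppose $v$ is awake. If $t$ is not relevant, its outcome is unchanged. If
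$t$ is thick, $v$ has two transmitting neighbors outside $M$, and its outcome is
\many{} in both graphs. If $t$ is thin, then $B_t\subseteq M\cup H$. Since
$v\notin M\cup H$, it is listening. Let $x$ and $y$ be its numbers of
transmitting neighbors in $M$ and in $H$ in the graph $G$. It has $x+y$
transmitting neighbors in $G$ and $y$ in $G'$. As $x\ne1$ and $y\ne1$, neither
number is $1$, so $v$ hears silence in both runs.
\end{proof}

The last step is the only use of the absence of receiver-side CD.

\begin{lemma}\label{lem:fail}
On $G(s,p)$, algorithm $\mathcal A$ fails to output an MIS with probability at
least $1/(3s^4)$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the set of graphs on which $\mathcal A$ fails, and
$\mathcal G$ the set of typical graphs on which it succeeds. Map each
$G\in\mathcal G$ to a graph $G'$ given by Lemma~\ref{lem:delete}. Then
$M(G')=M(G)$, and in $G'$ the node $v$ is neither in this set nor adjacent to it.
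So $G'\in\mathcal F$.

Every preimage of $G'$ is obtained by choosing a node $v$ and adding the edges
from $v$ to a subset $W$ of $M(G')$. This multiplies the probability of the graph
by $(p/(1-p))^{|W|}$. If $G'$ has a preimage then $|M(G')|<a$, so its preimages
have total probability at most
\[
s\Bigl(1+\frac p{1-p}\Bigr)^{a}\Pr[G']\le s\,e^{ap/(1-p)}\Pr[G']\le2s^4\Pr[G'],
\]
where we used $ap/(1-p)=3\ln s+o(1)$. Summing over $G'$ gives
$1-o(1)-\Pr[\mathcal F]\le\Pr[\mathcal G]\le2s^4\Pr[\mathcal F]$, and the claim
follows.
\end{proof}

\begin{theorem}\label{thm:main}
Consider any randomized algorithm for radio networks without receiver-side CD. It
may use full-duplex transmitters, unbounded messages, any number of rounds,
shared randomness and identifiers $1,\dots,n$. For all large $n$:
\begin{enumerate}
\item[(a)] On some $n$-node graph, the probability that it outputs an MIS with
every node awake at most $\frac1{64}\log n$ times is at most
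$\exp(-\Omega(n^{1/6}))$.
\item[(b)] On some $n$-node graph of diameter at most two, the probability that
it outputs an MIS with every node awake at most $\frac1{10}\log n$ times is less
than $1-n^{-5}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $s=\lfloor n^{1/6}\rfloor$, so that $k\ge\frac1{64}\log n$. Make any node
that would exceed $k$ awake rounds, or would never produce an output, stop with
an arbitrary output. This does not affect the runs counted in the statement. Take
$s^5$ independent copies of $G(s,p)$ on fixed disjoint node sets, and leave the
other nodes isolated. Once all random bits of the algorithm are fixed, each copy
runs a deterministic algorithm covered by Lemma~\ref{lem:fail}, and the copies
fail independently. All of them succeed with probability at most
$(1-1/(3s^4))^{s^5}\le e^{-s/3}$. Averaging over the random bits, and then
choosing the worst graph, proves (a).

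(b) Take $s=n$ and truncate the algorithm in the same way. By
Lemma~\ref{lem:fail} it fails on $G(n,p)$ with probability at least $1/(3n^4)$.
The diameter exceeds two with probability at most
$n^2(1-p^2)^{n-2}=\exp(-\Omega(\sqrt n))$. So on some graph of diameter at most
two, the failure probability is at least $1/(4n^4)>n^{-5}$.
\end{proof}

\section{MIS with Beeps in $\Theta(\log\log n)$ Awake Rounds}

\subsection{The Algorithm}

As in Section~\ref{sec:aux}, $b=0$ denotes the beeping model with sender-side CD.
Let $T$ be the number of rounds allowed and $n^{-c}$ the error probability. We
may assume $T\le n$ and $b\le\log n$, since larger values improve the claimed
bound by at most a constant factor. Set
\[
\lambda=\lfloor\tfrac12\log T\rfloor,\quad w=\lambda+b,\quad
z=\lceil6(c+2)\ln n\rceil,\quad\rho=\lceil16(c+2)\ln n\rceil,\quad
L=\lceil\log n\rceil.
\]

\noindent\textbf{Description of \BeepMIS.}
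There are \emph{stages} $i=0,\dots,L$, with $\Delta_i=2^{L-i}$. Stage $i$
consists of $\rho$ \emph{batches} of rate $1/(2\Delta_i)$. One final batch of
rate $1$ follows, for a total of $K=O(\log^2n)$ batches. Initially
$M=\emptyset$.
\begin{enumerate}
\item Each node privately tosses one coin per batch, with the batch's rate as the
probability of heads. Its index is the first batch whose coin shows heads.
\item The nodes follow the schedule of Lemma~\ref{lem:tree} with these indices.
Let $U_j$ be the set of nodes of index $j$ that have no neighbor in $M$ at the
start of phase $j$.
\item In the rest of phase $j$, the nodes of $U_j$ run \SmallMIS, and its output
is added to $M$.
\end{enumerate}

\noindent\textbf{Analysis of \BeepMIS.}
The analysis in~\cite{DMP} requires each batch to compute a random greedy MIS,
which \SmallMIS{} does not do. The sampling schedule above works with any MIS of
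each batch.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every constant $c\ge1$, all
large $n$ and every $T\ge\log^Cn$, \BeepMIS{} computes an MIS with probability at
least $1-n^{-c}$. It always finishes within $T$ rounds, and its awake complexity
is
\[
O\Bigl(\log\log n+\frac{\log n}{b+\log T}\Bigr).
\]
This holds in sleeping $\CONGEST(b)$ and, with $b=0$, in the beeping model with
sender-side CD.
\end{theorem}

\begin{proof}
For $C\ge7$ we have $3\log\log n\le w\le2\log n$, as Lemma~\ref{lem:small}
requires. A node is awake in $O(\log K)$ announcement rounds and in at most one
call of \SmallMIS. Since $w=\Theta(b+\log T)$, this gives the awake bound. The
number of rounds is $K2^\lambda\log^{O(1)}n\le\sqrt T\log^{O(1)}n$, which is at
most $T$ if $C$ is large enough.

Call a node \emph{alive} before batch $j$ if its index is at least $j$ and it has
no neighbor in $M$. The set of alive nodes only shrinks. Nodes of index at least
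$j$ have not transmitted before phase $j$. Therefore, given the earlier batches
and their random choices, $U_j$ contains each alive node independently with the
rate of batch $j$. We consider three kinds of bad event:
\begin{enumerate}
\item some $G[U_j]$ has a component with more than $z$ nodes;
\item some call of \SmallMIS{} does not return an MIS of $G[U_j]$;
\item some stage $i$ ends with an alive node that has more than $\Delta_i/2$
alive neighbors.
\end{enumerate}
Until the first bad event, the alive nodes induce a graph of maximum degree at
most $\Delta_i$ throughout stage $i$. They induce no edges before the final
batch, because $\Delta_L/2<1$.

We bound the probability that the first bad event is of each kind. For the first
kind it is at most $Kne^{-z/6}\le Kn^{-c-1}$, by Lemma~\ref{lem:sample}(a). For
the second it is at most $Kn^{-c-1}$, by Lemma~\ref{lem:small}. For the third,
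the offending node $v$ had more than $\Delta_i/2$ alive neighbors before each of
the $\rho$ batches of the stage. In each of them, Lemma~\ref{lem:sample}(b) gives
probability at least $1/16$ that a neighbor of $v$ forms a one-node component of
$G[U_j]$. Such a neighbor is in every MIS of $G[U_j]$, so $v$ stops being alive.
The third probability is thus at most $(L+1)ne^{-\rho/16}\le(L+1)n^{-c-1}$. The
sum of the three is at most $n^{-c}$.

Suppose no bad event occurs. Each batch adds an independent set with no neighbor
in the current $M$, so $M$ is independent. A node of index $j$ either has a
neighbor in $M$ before phase $j$, or lies in $U_j$ and is in or adjacent to the
set added in phase $j$. So $M$ is maximal.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:match}
Consider sleeping $\CONGEST(b)$, or put $b=0$ and consider Strong-CD with
full-duplex transmitters and unbounded messages. Nodes may have shared randomness
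and arbitrary distinct identifiers from $[n^3]$. Suppose that on every $n$-node
input, with probability at least $1/2$, an algorithm outputs an MIS with every
node awake at most $k\ge1$ times. Then
\[
k\ge\frac12\log\frac{\log n}{b+1}-O(1).
\]
If these successful runs also end within $T\ge2$ rounds, then
$k=\Omega(\log n/(b+\log T))$.
\end{theorem}

\begin{proof}
The graph consists of $\lfloor n/3\rfloor$ disjoint triangles and at most two
isolated nodes. In the wired model, each triangle is cyclically oriented, and
port~1 of a node leads to port~2 of its successor. Draw the identifiers
independently from $[n^3]$. They are distinct with probability at least $1-1/n$,
so we can fix the shared randomness and keep success probability at least $1/4$.
Each node now runs the same program on a \emph{seed}, namely its identifier and
private bits, drawn independently from a common distribution $\mu$. The triangles
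fail independently with a common probability $f$. Hence $f=O(1/n)$.

By truncating the program and adding wake-ups in which it sends nothing, we may
assume that it wakes exactly $k$ times on every feedback sequence. The
\emph{action} of an awake node is ``listen'' or ``transmit'' in the radio model,
and the pair of messages it sends in the wired model. There are at most
$\kappa=4^{b+1}$ actions. If all three nodes of a triangle take the same action
in the same round, that action determines their common feedback. (In the radio
model, the outcome is \none{} if all listen and \many{} if all transmit.)

Given thresholds $\theta_1,\dots,\theta_k\in(0,1]$, we build a \emph{script},
which prescribes the feedback at each wake-up, and sets of seeds
$A_0\supseteq\dots\supseteq A_k$. The set $A_0$ contains all seeds. Let
$t_j(\omega)$ be the round of the $j$-th wake-up on seed $\omega$ when the first
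$j-1$ wake-ups follow the script.
\begin{itemize}
\item If $\mu(t_j=t\mid A_{j-1})\ge\theta_j$ for some round $t$, call $j$
\emph{common}. Among the seeds of $A_{j-1}$ with $t_j=t$, let $A_j$ consist of
those that take the most likely action. Prescribe the feedback that results when
all three nodes take this action.
\item Otherwise call $j$ \emph{private}, let $A_j=A_{j-1}$, and prescribe the
feedback that results when both neighbors sleep.
\end{itemize}
In both cases $\mu(A_j)\ge\mu(A_{j-1})\theta_j/\kappa$. Let $A\subseteq A_k$
consist of the seeds with the more likely scripted output.

Suppose that all three seeds of a triangle lie in $A$. Suppose also that there is
no \emph{clash}, meaning that no scripted private wake-up of one node falls in
the same round as a scripted wake-up of another. By induction on the rounds, the
true run follows the script: a node is alone at each private wake-up, and all
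three nodes act alike at each common one. The three outputs are then equal, so
the triangle fails.

For the first bound, let $\delta=1/(24k^2\kappa)$ and
$\theta_j=\kappa\delta^{2^{k-j}}$. Then
$\mu(A)\ge\frac12\delta^{2^{k-j}-1}\mu(A_j)$ for $0\le j\le k$. For a private $j$
and any round $t$, it follows that
\[
\mu(t_j=t\mid A)\le\frac{\theta_j\,\mu(A_j)}{\mu(A)}\le2\kappa\delta=\frac1{12k^2}.
\]
There are six ordered pairs of nodes and at most $k^2$ pairs of wake-ups, so
three independent seeds from $A$ clash with probability at most $1/2$. As
$\mu(A)\ge\delta^{2^k}$, we get $f\ge\frac12\delta^{3\cdot2^k}$. Since
$f=O(1/n)$ and $\log(1/\delta)=O((b+1)2^k)$, this yields
$(b+1)4^k=\Omega(\log n)$.

For the second bound, we may assume $k\le T$. We also truncate the program at
round $T$ before padding, so that all wake-ups lie in the first $2T$ rounds. With
$\theta_j=1/(2T)$, every $j$ is common and there are no clashes. Hence
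$f\ge\mu(A)^3\ge\frac18(2T\kappa)^{-3k}$, which gives
$k=\Omega(\log n/(b+\log T))$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:match} together give the following.

\begin{corollary}
For $T\ge\log^Cn$, the optimal awake complexity of solving MIS w.h.p.\ within $T$
rounds is
\begin{enumerate}
\item[(a)] $\Theta(\log\log n+\log n/\log T)$ in Strong-CD with any message size,
and in the beeping model with sender-side CD;
\item[(b)] $\Theta(\log\log n+\log n/(b+\log T))$ in sleeping $\CONGEST(b)$, for
$1\le b\le\log^{1-\varepsilon}n$ and constant $\varepsilon>0$.
\end{enumerate}
In these models, $n^{\Theta(1/\log\log n)}$ rounds are necessary and sufficient
for $O(\log\log n)$ awake complexity. Moreover, sleeping $\CONGEST(b)$ admits
$O(\log\log n)$ awake complexity in $\log^{O(1)}n$ rounds if and only if
$b=\Omega(\log n/\log\log n)$.
\end{corollary}

\section{Conclusion}

The $O(\log\log n)$ awake bound of~\cite{DMP} survives the removal of all message
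content, provided that transmitters and listeners can both sense their neighbors
and that $n^{\Theta(1/\log\log n)}$ rounds are available. In that setting it is
optimal. Removing either kind of collision detection raises the awake complexity
to $\Omega(\log n)$.

Several questions remain. In Sender-CD, as in No-CD, there is a gap between
$\Omega(\log n)$ and $O(\log^2n\log\log n)$. An explicit construction of the
functions in Lemma~\ref{lem:hash} would remove the exhaustive search from our
algorithm. Finally, Theorem~\ref{thm:match} gives nothing on wired links with
$\Theta(\log n)$-bit messages, where a lower bound would need a different
argument.

\begin{thebibliography}{99}

\bibitem{Afek}
Y.~Afek, N.~Alon, Z.~Bar-Joseph, A.~Cornejo, B.~Haeupler, and F.~Kuhn.
Beeping a maximal independent set. \emph{Distributed Computing}, 26(4), 2013.

\bibitem{ABI}
N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm
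for the maximal independent set problem. \emph{Journal of Algorithms}, 7(4),
1986.

\bibitem{Banasik}
D.~Banasik, V.~Dani, F.~Dufoulon, A.~Gupta, T.~P. Hayes, and G.~Pandurangan.
Energy-efficient maximal independent sets in radio networks. arXiv:2510.08244,
2025.

\bibitem{BM}
L.~Barenboim and T.~Maimon. Deterministic logarithmic completeness in the
distributed sleeping model. In \emph{DISC}, 2021.

\bibitem{CDJ}
Y.-J. Chang, R.~Duan, and S.~Jiang. Near-optimal time--energy tradeoffs for
deterministic leader election. \emph{ACM Transactions on Algorithms}, 19(4),
2023.

\bibitem{CKPWZ}
Y.-J. Chang, T.~Kopelowitz, S.~Pettie, R.~Wang, and W.~Zhan. Exponential
separations in the energy complexity of leader election. \emph{ACM Transactions
on Algorithms}, 15(4), 2019.

\bibitem{CGP}
S.~Chatterjee, R.~Gmyr, and G.~Pandurangan. Sleeping is efficient: MIS in
$O(1)$-rounds node-averaged awake complexity. In \emph{PODC}, 2020.

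\bibitem{ChK}
B.~S. Chlebus and D.~R. Kowalski. Asynchronous exclusive selection. In
\emph{PODC}, 2008.

\bibitem{Drucker}
A.~Drucker. Improved direct product theorems for randomized query complexity.
\emph{Computational Complexity}, 21, 2012.

\bibitem{DMP}
F.~Dufoulon, W.~K. Moses~Jr., and G.~Pandurangan. Distributed MIS in
$O(\log\log n)$ awake complexity. In \emph{PODC}, 2023. Full version:
arXiv:2204.08359.

\bibitem{GP}
M.~Ghaffari and J.~Portmann. Distributed MIS with low energy and time
complexities. In \emph{PODC}, 2023.

\bibitem{JSX}
P.~Jeavons, A.~Scott, and L.~Xu. Feedback from nature: simple randomised
distributed algorithms for maximal independent set selection and greedy
colouring. \emph{Distributed Computing}, 29(5), 2016.

\bibitem{JKZ}
T.~Jurdzi\'nski, M.~Kuty{\l}owski, and J.~Zatopia\'nski. Efficient algorithms for
leader election in radio networks. In \emph{PODC}, 2002.

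\bibitem{KS}
S.~Khoury and A.~Schild. No truly sublogarithmic-round algorithm for distributed
MIS in the LOCAL model. arXiv:2610.18215, 2026.

\bibitem{KP}
D.~R. Kowalski and A.~Pelc. Deterministic broadcasting time in radio networks of
unknown topology. In \emph{FOCS}, 2002.

\bibitem{KMW}
F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: Lower and upper
bounds. \emph{Journal of the ACM}, 63(2), 2016.

\bibitem{Luby}
M.~Luby. A simple parallel algorithm for the maximal independent set problem.
\emph{SIAM Journal on Computing}, 15(4), 1986.

\bibitem{Shaltiel}
R.~Shaltiel. Towards proving strong direct product theorems. \emph{Computational
Complexity}, 12, 2003.

\end{thebibliography}
\end{document}
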